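# Blind Regression on the Cube: Lower Bounds and Nearly Optimal Rates in High Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind regression predicts the missing entries of a matrix whose entries are noisy values of a Lipschitz function of unobserved row and column features. For features uniform on $[0,1]^q$ with the sup norm, Song's guarantee requires $q=o(\log n)$. We determine how much can be achieved in this model, with bounded noise, once that restriction is dropped.

Consider an $n\times n$ matrix with sampling probability $n^{-1+\delta}\le p\le 1/2$. When $q$ has order $\log n$, the minimax mean squared error has exact order $(\log n)^{-2}$. For every larger $q$, it lies between constant multiples of $(\log n)^{-2}$ and $(\log\log n/\log n)^2$. The upper bounds are attained by a semidefinite program that does not know $q$.

For $p\ge n^{-1/2+\delta}$, we also find the worst-case error of Song's nearest neighbor algorithm over all dimensions. It exceeds the noise variance by exactly order $(\log\log n)^{-2}$. The main tool is a dimension-free bound on the second moment of the sensitivity of a Lipschitz function to its binary digits.

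## 1 Introduction

### 1.1 Background

A recommender system rarely knows which attributes of users and items determine a rating, or how many there are. Song's thesis [17] and the accompanying papers [13, 14] model a rating as a Lipschitz function of latent features. They show that a simple collaborative filtering rule succeeds without recovering those features.

The analysis looks for a second user whose features are close to those of the target user. Its error bound therefore depends on $h(r)$, the smallest probability of a latent ball of radius $r$. In the basic example of the thesis, the uniform distribution on $[0,1]^q$ with the sup norm, $h(r)=r^q$. This leads to the condition $q=o(\log n)$ [17, Section 4.1]. In much higher dimension, no two users have nearby features. We ask whether prediction remains possible there, and with what accuracy.

### 1.2 Related Work

**Matrix estimation:** Singular value thresholding [5, 19] and two-sided nearest neighbors [16] achieve polynomial rates for Lipschitz models of fixed dimension. For example, Xu's rate [19] is $(np)^{-2/(2+q)}$. The exponents have order $1/q$, so these bounds do not give consistency when $q$ has order $\log n$ or more. Our upper bound uses the max-norm, following Srebro and Shraibman [18].

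**Lipschitz functions in high dimension:** Austin [1] proved that sup-norm Lipschitz functions on a cube are close to functions of boundedly many coordinates, an analogue of Friedgut's junta theorem [8]. Benjamini et al. [2] proved a sharp junta theorem for subsets of grids. Qualitative consistency in every dimension can be deduced from Austin's theorem, although we have not seen this recorded. Our contribution concerns the rates. Bizeul and Klartag [3] study a different problem, with observed features and the Euclidean Lipschitz condition.

**Fourier concentration:** Mansour [15] showed that a DNF formula of width $w$ is approximated to constant error by $w^{O(w)}$ Fourier terms. Kelman et al. [12] extended this to Boolean functions of total influence $w$. Our Lemma 4 combines their idea of random partitions with the mixed-norm recursion for Bohnenblust–Hille inequalities [6], which Eskenazis and Ivanisvili [7] applied to learning. We also borrow the passage to binary digits from [4], and the comparison of moments of sensitivity and degree from [9].

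### 1.3 Our Contribution

All results concern bounded noise and functions that are Lipschitz in the sup norm. Let $N=p\min(m,n)$ for an $m\times n$ matrix, with $p\le1/2$.

First, we construct examples with uniform features on which no estimator has mean squared error below order $(\log N)^{-2}$, even without noise. We also show that changing the feature distribution, while reducing $h$ by at most a factor of two, can make consistency impossible when $q$ has order $\log\max(m,n)$. An analysis based only on the order of $h$ therefore cannot remove the dimension restriction.

Second, for uniform features, we match the lower bound up to a factor of order $(\log\log N)^2$ in every dimension. This factor disappears when $q$, $\log N$ and $\log\max(m,n)$ have the same order. We do not remove it in general.

Third, under the sampling condition of [17], we find the exact order of the worst-case excess error of its nearest neighbor algorithm for uniform features. The lower bound also covers user-user rules with convex weights.

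The new analytic ingredient is Lemma 1. The usual first-moment bound on sensitivity shows that the Fourier weight above degree $D$ is $O(1/D)$. Our second-moment bound gives $O(1/D^2)$, which is what is needed to meet the lower bounds.

### 1.4 Organization of the Paper

Section 2 describes the model and the algorithms. Section 3 states the main theorems and proves them using the lemmas of Section 4. Section 5 lists open questions, and the Appendix states the classical inequalities we use.

## 2 Blind Regression on the Cube

### 2.1 Model and Assumptions

User $u\in[m]$ has a feature $x_u$, and item $i\in[n]$ has a feature $y_i$. The true and noisy ratings are
$$R(u,i)=f(x_u,y_i),\qquad A(u,i)=R(u,i)+\eta(u,i).$$
We use the model of [17] on the cube, with its bounds normalized to one.

1. The features are independent and uniform on $[0,1]^q$.
2. The function $f$ belongs to the class $\mathcal F_q$ of maps $[0,1]^{2q}\to[-1,1]$ that are 1-Lipschitz in the sup norm.
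3. The noise variables are independent and lie in $[-1,1]$, with mean zero and variance $\gamma^2\ge0$.
4. Each entry is observed independently with probability $p\le1/2$, and $N=p\min(m,n)\ge3$.

The features, the noise and the observation pattern are mutually independent. Both $q$ and $f$ may depend on $m,n,p$.

### 2.2 Notations and Performance Metrics

Write $\bar n=\max(m,n)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Lipschitz constants always refer to the sup norm, and $L^r$ norms of functions to the uniform measure.

**Errors:** Let $\mathbb E_{ui}$ and $\mathbb P_{ui}$ be conditional on $(u,i)$ being unobserved. Define
$$\mathrm{MSE}=\frac1{mn}\sum_{u,i}\mathbb E_{ui}\big(\hat R(u,i)-R(u,i)\big)^2,\qquad 
\mathrm{Risk}_\epsilon=\frac1{mn}\sum_{u,i}\mathbb P_{ui}\big(|\hat R(u,i)-R(u,i)|>\epsilon\big).$$
The second quantity is the expected $\epsilon$-risk of [17]. Markov's inequality gives $\epsilon^2\,\mathrm{Risk}_\epsilon\le\mathrm{MSE}$.

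**Binary digits:** A *digit* of $z\in[0,1]^d$ is indexed by $e=(j,\ell)$, with $j\in[d]$ and $\ell\ge1$. Let $\chi_e(z)$ be $1$ or $-1$ according as the $\ell$-th binary digit of $z_j$ is $0$ or $1$. The Walsh functions $\chi_S=\prod_{e\in S}\chi_e$, for finite $S$, form an orthonormal basis. We write $f=\sum_S\hat f(S)\chi_S$. If $\sigma_e$ flips digit $e$, set
$$\partial_ef=\frac{f-f\circ\sigma_e}{2}=\sum_{S\ni e}\hat f(S)\chi_S,\qquad \mathrm{wt}(S)=\sum_{(j,\ell)\in S}\ell\ \ge|S|.$$

### 2.3 Description of the Algorithms

**Nearest neighbor algorithm [17]:** Let $\mathcal O_i$ be the set of users who rated $i$, and $\mathcal O_{uv}$ the set of items rated by both $u$ and $v$. Let $m_{uv}$ and $s^2_{uv}$ be the sample mean and unbiased sample variance of $A(u,j)-A(v,j)$ over $j\in\mathcal O_{uv}$.

The candidates are the users $v\in\mathcal O_i\setminus\{u\}$ with $|\mathcal O_{uv}|\ge np^2/2$. Choose the candidate $u^*$ minimizing $s^2_{uv}$, breaking ties by index, and predict $A(u^*,i)+m_{uu^*}$. Predict zero if there is no candidate.

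**User-user averaging rules:** These predict an unobserved entry by
$$\hat R(u,i)=b+\sum_{v\in\mathcal O_i}w_vA(v,i),\qquad w_v\ge0,\quad\sum_vw_v\le1,\tag{1}$$
where $b$ and $w$ depend only on the observation pattern and the observed ratings outside column $i$. They include the algorithm above, its $k$-neighbor version, and the Gaussian row weights of [17, Section 4.3]. They do not include the user-item kernel of [17, Section 3.2.2].

**Max-norm estimator:** Let $Y(u,i)=A(u,i)/p$ on observed entries, and zero elsewhere. Put $\Lambda=N^{1/4}$ and
$$\mathcal K=\big\{(\langle a_u,b_i\rangle)_{u,i}:\ \|a_u\|_2^2\le\Lambda,\ \|b_i\|_2^2\le\Lambda\big\},$$
with vectors of any dimension. The estimator minimizes $\|Z-Y\|_F^2$ over $Z\in\mathcal K$. This is a semidefinite program whose size does not depend on $q$.

## 3 Main Theorems

### 3.1 Lower Bounds for All Estimators

**Theorem 1.** *Fix any admissible noise law, possibly zero, and any $a>0$. There is $c_a>0$, depending only on $a$, such that the following hold.*

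*(a) If $q\ge4N$, there is $f\in\mathcal F_q$ for which every estimator, even one that knows $f$, has $\mathrm{Risk}_\epsilon\ge1/8$ at $\epsilon=c/\log N$.*

*(b) If $q\ge a\log\bar n$, every estimator has $\mathrm{Risk}_\epsilon\ge1/8$ at $\epsilon=c_a/\log\bar n$ for some $f\in\mathcal F_q$.*

*(c) If $q\ge a\log\bar n$, the uniform law can be replaced by a law on $[0,1]^q$ with $h(r)\ge r^q/2$ for $r\le1$, under which every estimator has $\mathrm{Risk}_{c_a}\ge1/16$ for some $f\in\mathcal F_q$.*

#### 3.1.1 Proof of Theorem 1

Given $k\le q$ and $K\ge2$, divide each of the first $k$ coordinates into $K$ equal intervals. Let $\mathrm{cell}(x)\in[K^k]$ be the resulting cell of $x$, and define its margin by
$$\rho(x)=\min_{j\le k}\mathrm{dist}(x_j,K^{-1}\mathbb Z).$$
The margin is 1-Lipschitz. For uniform $x$, the cell is uniform and independent of the margin, and $\mathbb P(\rho(x)\le\epsilon)\le2kK\epsilon$.

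For $K=2$ and $2^k\le q$, we use a continuous version of the Boolean address function:
$$f(x,y)=\max\Big\{-\rho(y),\ \min\big\{\rho(y),\ x_{\mathrm{cell}(y)}-\tfrac12\big\}\Big\}.\tag{2}$$
Here an item's cell selects the user attribute that matters for it. For any $K$ and any table of signs $\xi$, we also use
$$f_\xi(x,y)=\xi\big(\mathrm{cell}(x),\mathrm{cell}(y)\big)\min\{\rho(x),\rho(y)\}.\tag{3}$$
Each function is 1-Lipschitz while the cell labels in its formula stay fixed, and vanishes where one of them changes. Cutting a line segment at cell boundaries shows that both belong to $\mathcal F_q$.

**Part (a).** By transposition, assume $N=np$. Use (2) with $2N\le2^k<4N$, and set $\epsilon=1/(12k)$. Fix an unobserved entry $(u,i)$.

With probability at least $1-np/2^k\ge1/2$, user $u$ has rated no item in the cell of $y_i$. Independently, $|R(u,i)|>\epsilon$ with probability at least $1-(4k+2)\epsilon\ge1/2$.

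Reflect coordinate $\mathrm{cell}(y_i)$ of $x_u$ about $1/2$. This preserves the joint law and both events. On their intersection, it leaves the data unchanged and reverses the sign of $R(u,i)$. Any prediction has error greater than $\epsilon$ in at least one of the two configurations. Hence $\mathrm{Risk}_\epsilon\ge1/8$.

**Part (b).** Take $k=\lceil\min(a,1)\log\bar n\rceil$ and $K=\lceil(4\bar n)^{1/k}\rceil$. Then $k\le q$, and $K$ is bounded in terms of $a$. Use (3) with independent uniform signs.

The probability that some observed entry has the same pair of cells as $(u,i)$ is at most
$$p(m+n)K^{-k}+pmnK^{-2k}<\tfrac12 .$$
Independently, both margins exceed $\epsilon=1/(8kK)$ with probability at least $1/2$. Flipping the relevant sign of $\xi$ and arguing as in (a) gives risk at least $1/8$ on average over $\xi$. The same bound therefore holds for some $\xi$.

**Part (c).** Keep the construction of (b). Draw each feature uniformly and then, with probability $1/2$, move its first $k$ coordinates to the midpoints of their intervals. This law dominates half the uniform law, so $h(r)\ge r^q/2$.

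The cells are still uniform. Independently of them, both margins equal $1/(2K)$ with probability $1/4$. The argument of (b) now gives risk at least $1/16$ at $\epsilon=1/(4K)$. ∎

### 3.2 A Nearly Matching Upper Bound

**Theorem 2.** *For every $q$ and every $f\in\mathcal F_q$, the max-norm estimator satisfies*
$$\mathrm{MSE}\le C\Big(\frac{\kappa}{\log N}\Big)^2,\qquad \kappa=\log\Big(2+\min\Big\{\frac q{\log N},\ \log N\Big\}\Big).$$

For uniform features, $N\to\infty$ thus suffices for consistency however fast $q$ grows. By Theorem 1(a), the minimax MSE over all dimensions lies between $c(\log N)^{-2}$ and $C(\log\log N/\log N)^2$. Combining Theorem 2 with Theorem 1(b) gives a statement for each dimension separately.

**Corollary.** *Suppose $N\ge\bar n^{\delta}$ and $q\ge a\log\bar n$, for fixed $a,\delta>0$. Up to constants depending on $a$ and $\delta$,*
$$\frac1{(\log\bar n)^2}\ \lesssim\ \inf_{\hat R}\sup_{f\in\mathcal F_q}\mathrm{MSE}\ \lesssim\ \Big(\frac{\log\log\bar n}{\log\bar n}\Big)^2 .$$
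*If also $q=O(\log\bar n)$, the minimax MSE has exact order $(\log\bar n)^{-2}$.*

#### 3.2.1 Proof of Theorem 2

We first bound the sampling error. We then use Lemma 5, which approximates $f$ by few Walsh terms, to find a good matrix in $\mathcal K$.

Let $W=Y-R$ and
$$\|W\|_{\infty\to1}=\max_{s\in\{\pm1\}^m,\ t\in\{\pm1\}^n}s^\top Wt .$$
For any $Z\in\mathcal K$, the optimality of $\hat R$ and Grothendieck's inequality give
$$\|\hat R-R\|_F^2\le\|Z-R\|_F^2+2\langle W,\hat R-Z\rangle\le\|Z-R\|_F^2+8\Lambda\|W\|_{\infty\to1}.\tag{4}$$

Given the features, the entries of $W$ are independent and centered, bounded by $3/p$, and of variance at most $4/p$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\exp(\lambda s^\top Wt)\le\exp(4\lambda^2mn/p)\qquad\text{for }0<\lambda\le p/3.$$
Sum over the $2^{m+n}$ choices of signs and apply Jensen's inequality. With $\lambda=p/(3\sqrt N)$ and $m+n\le2mnp/N$, we obtain
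$$\mathbb E\|W\|_{\infty\to1}\le\frac{(m+n)\log2}{\lambda}+\frac{4\lambda mn}{p}\le\frac{6mn}{\sqrt N}.\tag{5}$$

Let $g$ be a sum of at most $\Lambda$ terms of the Walsh series of $f$. Each matrix $(\chi_S(x_u,y_i))_{u,i}$ is a rank-one sign matrix, and $|\hat f(S)|\le1$. Therefore $Z=(g(x_u,y_i))_{u,i}$ belongs to $\mathcal K$. Conditioning on an entry being unobserved costs at most a factor of two, so (4) and (5) yield
$$\mathrm{MSE}\le2\|f-g\|_2^2+96N^{-1/4}.\tag{6}$$

Put $T=\log N$ and $D_0=\zeta T/\kappa$, where $\zeta\in(0,\log2)$ is an absolute constant to be chosen. If $D_0<1$, the theorem follows from (6) with $g=0$.

Otherwise, apply Lemma 5 with $d=2q$ and $D=\lfloor D_0\rfloor$. It gives a function $g$ with $\|f-g\|_2^2\le260/D_0^2$ and at most $e^{CH(D)}$ terms, where
$$H(x)=x\log\big(2+\min\{2q/x,x\}\big).$$
The function $H$ is increasing, and $\min\{2q/D_0,D_0\}\le(2\kappa/\zeta)\min\{q/T,T\}$. Since $\kappa\ge\log2$,
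$$H(D)\le D_0\big(\kappa+\log(2\kappa/\zeta)\big)\le\zeta\big(2+\log_2(2/\zeta)\big)T .$$
For small enough $\zeta$, the number of terms is at most $e^{T/4}=\Lambda$. Now (6) proves the theorem, because $N^{-1/4}\le C\kappa^2/T^2$. ∎

### 3.3 The Exact Rate of the Nearest Neighbor Algorithm

The algorithm of [17] also has a guarantee in every dimension, but its rate is much slower.

**Theorem 3.** *Fix $\delta>0$. Suppose $m\le n$, $p\ge\max\{m^{-1+\delta},n^{-1/2+\delta}\}$, and $m$ is sufficiently large in terms of $\delta$.*

*(a) For every $q$ and every $f\in\mathcal F_q$, the nearest neighbor algorithm satisfies*
$$\mathrm{MSE}\le\gamma^2+\frac{C}{(\log\log m)^2}.$$

*(b) If $q\ge C\log m$, there is $f\in\mathcal F_q$ on which it satisfies*
$$\mathrm{MSE}\ge\gamma^2+\frac{c}{(\log\log m)^2}.$$
*On the same $f$, every user-user averaging rule has $\mathrm{MSE}\ge c/(\log\log m)^2$.*

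Informally, example (2) explains the extra logarithm. Its ratings have size about $1/k$ and depend on $2^k$ user attributes. About $2^k$ ratings reveal most of these attributes. Finding another user who shares most of them takes a number of users exponential in $2^k$.

#### 3.3.1 Proof of Theorem 3

Fix an unobserved entry $(u,i)$, and write $f_v=f(x_v,\cdot)$. Condition on everything except $y_i$ and the noise in column $i$. The conditional squared error of a rule (1) is
$$\gamma^2\sum_vw_v^2+\Big\|f_u-b-\sum_vw_vf_v\Big\|_2^2.\tag{7}$$

**Part (a).** Let $\mu_{uv}$ and $\sigma_{uv}^2$ be the mean and variance of $f_u-f_v$. Given the user features and the observation pattern, the differences $A(u,j)-A(v,j)$ are independent and bounded. They have mean $\mu_{uv}$ and variance $\sigma_{uv}^2+2\gamma^2$. Also, $|\mathcal O_{uv}|$ is binomial with parameters $n-1$ and $p^2$.

Set $t=n^{-\delta/2}$. By the Chernoff and bounded differences inequalities, with probability at least $1-Cm\exp(-cn^\delta)$, all $v\ne u$ satisfy
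$$|\mathcal O_{uv}|\ge np^2/2,\qquad|m_{uv}-\mu_{uv}|\le t,\qquad|s_{uv}^2-\sigma_{uv}^2-2\gamma^2|\le t .$$
On this event, if $\mathcal O_i$ is nonempty, the second term of (7) is
$$\sigma^2_{uu^*}+(\mu_{uu^*}-m_{uu^*})^2\le\min_{v\in\mathcal O_i}\|f_u-f_v\|_2^2+2t+t^2.\tag{8}$$

Apply Lemma 3 with $D=\lfloor\frac1{18}\log_2\log_2m\rfloor$. It gives a function $g$ of at most $\sqrt{\log_2m}$ digits with $\|f-g\|_2^2\le65/D^2$. These digits divide the user cube into $Q\le2^{\sqrt{\log_2m}}$ classes of equal measure, and $g(x,\cdot)$ depends only on the class of $x$.

Except with probability $(1-p/Q)^{m-1}\le\exp(-m^{\delta/2})$, some user in $\mathcal O_i$ lies in the class of $u$. Let $v$ be the first such user. Given that $v$ exists, each of $x_u$ and $x_v$ is uniform, and $g(x_u,\cdot)=g(x_v,\cdot)$. Consequently,
$$\mathbb E\big[\|f_u-f_v\|_2^2\ \big|\ v\text{ exists}\big]\le4\|f-g\|_2^2\le260/D^2 .$$
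For this algorithm, the second term of (7) is always at most $36$. The exceptional events and the terms in $t$ therefore contribute $o((\log\log m)^{-2})$. Part (a) follows from (7) and (8).

**Part (b).** Use (2), with $J=2^k$ the least power of two that is at least $800\log(2m+4)$. Then $J\le C\log m\le q$. The mean margin is
$$\bar\rho=\frac1{4(k+1)}\ge\frac c{\log\log m}.$$

Let $G(z)$ be the expectation, over the margin $\rho$, of $z-\frac12$ clipped to $[-\rho,\rho]$. The function $G$ is odd about $1/2$ and has the sign of $z-\frac12$. Moreover $|G(z)|\le\bar\rho$, with equality when $|z-\frac12|\ge\frac14$. Thus $\mathbb E|G|\ge\bar\rho/2$.

For $j\in[J]$, let $s_j=\mathrm{sign}(x_{u,j}-\frac12)$, and let $\bar s$ be the average of these signs. By Hoeffding's inequality, the following hold together with probability at least $1-(m+2)e^{-J/800}\ge1/2$:
$$\frac1J\sum_j|G(x_{u,j})|\ge0.4\bar\rho,\qquad|\bar s|\le0.05,\qquad\frac1J\sum_js_jG(x_{v,j})\le0.1\bar\rho\quad\text{for all }v\ne u .$$

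The function $\psi(y)=s_{\mathrm{cell}(y)}-\bar s$ has mean zero and $\|\psi\|_2\le1$. Since cell and margin are independent,
$$\langle f_v,\psi\rangle=\frac1J\sum_jG(x_{v,j})(s_j-\bar s).$$
On the event above, this is at least $0.35\bar\rho$ for $v=u$, and at most $0.15\bar\rho$ for every other $v$. Hence any rule (1) satisfies
$$\Big\|f_u-b-\sum_vw_vf_v\Big\|_2\ge\Big\langle f_u-b-\sum_vw_vf_v,\ \psi\Big\rangle\ge0.2\bar\rho .$$
The second term of (7) therefore has expectation at least $\bar\rho^2/50$.

For the nearest neighbor algorithm, the first term equals $\gamma^2$ unless there is no candidate. By the proof of (a), that event has probability $o((\log\log m)^{-2})$. ∎

### 3.4 The Remaining Gap: Brief Discussion

Lemma 5 approximates each $f\in\mathcal F_q$ within $\epsilon$ in $L^2$ by a kernel of rank $\exp(O(\epsilon^{-1}\log(2/\epsilon)))$. The logarithm in this exponent causes the gap between Theorems 1 and 2. Removing it would prove the constant-error, width form of Mansour's conjecture, which replaces $w^{O(w)}$ in [15] by $2^{O(w)}$.

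**Proposition.** *Suppose that, for all $q$ and $\epsilon\in(0,1)$, every $f\in\mathcal F_q$ is within $\epsilon$ in $L^2$ of a kernel of rank at most $e^{C/\epsilon}$. Then, for $\nu\in(0,1)$, every $\pm1$-valued DNF $F$ of width $w\ge1$ has all but $\nu$ of its Fourier weight on $\exp(O(w\nu^{-3/2}))$ sets.*

*Proof.* Let $G(x,y)$ be $F$ evaluated at the coordinatewise XOR of the first digits of $x$ and $y$. The singular values of $G$ are the numbers $|\hat F(S)|$. Put $\tau=\nu/(80w)$ and
$$f(z)=\tfrac12\min\{\tau,\mathrm{dist}(z,G^{-1}(-1))\}-\tfrac12\min\{\tau,\mathrm{dist}(z,G^{-1}(1))\}.$$
Then $f\in\mathcal F_q$ and $|2f/\tau-G|\le1$.

Call $j$ free if $x_j$ or $y_j$ is within $\tau$ of $1/2$. These events have probability at most $4\tau$, and are independent of each other and of the first digits. If fixing the other variables makes $F$ constant, then $2f/\tau=G$ at $(x,y)$. The switching lemma gives $\|2f/\tau-G\|_2^2\le20\tau w=\nu/4$.

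The hypothesis with $\epsilon=\tau\sqrt\nu/4$ now places $G$ within $\sqrt\nu$ of a kernel of rank $\exp(O(w\nu^{-3/2}))$. The Eckart–Young theorem completes the proof. ∎

## 4 Useful Lemmas and their Proofs

Throughout this section, $f:[0,1]^d\to[-1,1]$ is 1-Lipschitz and $D\ge1$ is an integer.

### 4.1 The Second Moment of the Sensitivity

The sensitivity of $f$ can be proportional to $d$ at some points, as $\max_jz_j$ shows near the origin. Nevertheless, its second moment is bounded independently of $d$.

**Lemma 1.** *For every $\ell\ge1$,*
$$\mathbb E\sum_{j=1}^d|\partial_{(j,\ell)}f|\le2^{-\ell},\qquad\Big\|\sum_{j=1}^d|\partial_{(j,\ell)}f|\Big\|_2\le4\cdot2^{-\ell}.$$

*Proof.* Write $\theta=2^{-\ell}$, $\sigma_j=\sigma_{(j,\ell)}$ and $\Delta_j=|f-f\circ\sigma_j|$. Note that $\Delta_j\le\theta$.

*Step 1: the first moment.* Let $\phi$ be Lipschitz on $[0,1]$, and let $I$ be the set of points whose $\ell$-th digit is zero. Flipping that digit changes $\phi$ on average by
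$$2\int_I|\phi(z+\theta)-\phi(z)|\,dz\le2\int_I\int_z^{z+\theta}|\phi'(t)|\,dt\,dz\le2\theta\int_0^1|\phi'|.$$
Applying this in each coordinate shows that every Lipschitz function $\phi$ on a cube satisfies
$$\sum_j\mathbb E|\phi-\phi\circ\sigma_j|\le2\theta\,\mathbb E\|\nabla\phi\|_1.\tag{9}$$
By Rademacher's theorem, an $L$-Lipschitz function has $\|\nabla\phi\|_1\le L$ almost everywhere. Hence $\sum_j\mathbb E\Delta_j\le2\theta$, which is the first claim.

*Step 2: an inequality for tents.* For $w\ge0$, let $T_{a,w}(s)=(w-|s-a|)_+$. We claim that, for all real $a,a'$ and all $w'\ge0$,
$$\int_{\mathbb R}|T_{a,w}-T_{a',w'}|\,ds\ge w\min\{w,|a-a'|\}.\tag{10}$$
Put $b=\min\{w,|a-a'|\}$. Reflection about $a'$ fixes $T_{a',w'}$ and sends $T_{a,w}$ to $T_{2a'-a,w}$. The last two tents each have area $w^2$, and their minimum has area $(w-b)^2$. Their $L^1$ distance is therefore $2w^2-2(w-b)^2\ge2wb$. By the triangle inequality, this distance is at most twice the left side of (10).

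*Step 3: the cross terms.* Fix $k\in[d]$. For $s\in\mathbb R$, define
$$\phi_s(z)=\big(\Delta_k(z)-|f(z)-s|\big)_+ .$$
With $z_k$ held fixed, $\Delta_k$ is 2-Lipschitz in the other coordinates, so $\phi_s$ is 3-Lipschitz in them. Since $\phi_s\ge0$, its gradient in these coordinates vanishes almost everywhere on $\{\phi_s=0\}$. Apply (9) in these coordinates and average over $z_k$ to get
$$\sum_{j\ne k}\mathbb E|\phi_s-\phi_s\circ\sigma_j|\le6\theta\,\mathbb P\big(|f-s|<\Delta_k\big).$$
As functions of $s$, the quantities $\phi_s(z)$ and $\phi_s(\sigma_jz)$ are tents centered at $f(z)$ and $f(\sigma_jz)$. Integrating over $s$ and using (10) gives
$$\sum_{j\ne k}\mathbb E\big[\Delta_k\min\{\Delta_k,\Delta_j\}\big]\le12\theta\,\mathbb E\Delta_k .$$

Finally, $\Delta_j\Delta_k\le(\Delta_j+\Delta_k)\min\{\Delta_j,\Delta_k\}$ and $\Delta_k^2\le\theta\Delta_k$. Thus
$$\mathbb E\Big(\sum_j\Delta_j\Big)^2\le(\theta+24\theta)\sum_k\mathbb E\Delta_k\le50\theta^2 .$$
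The second claim follows because $|\partial_{(j,\ell)}f|=\Delta_j/2$. ∎

### 4.2 Decay of the Walsh Spectrum

**Lemma 2.** *We have $\sum_{\mathrm{wt}(S)>D}\hat f(S)^2\le64/D^2$. The number of sets with $\mathrm{wt}(S)\le D$ is at most $(e(1+d/D))^D$.*

*Proof.* By Lemma 1, the series $\sum_\ell\ell\sum_j\partial_{(j,\ell)}f$ converges in $L^2$, with norm at most $4\sum_\ell\ell2^{-\ell}=8$. Its coefficient at $S$ is $\mathrm{wt}(S)\hat f(S)$. Parseval's identity gives $\sum_S\mathrm{wt}(S)^2\hat f(S)^2\le64$, which implies the first claim.

For $0<z<1$, the number of sets of weight at most $D$ is bounded by
$$z^{-D}\prod_{\ell\ge1}(1+z^\ell)^d\le z^{-D}\exp\Big(\frac{dz}{1-z}\Big).$$
Take $z=D/(d+D)$. ∎

### 4.3 Approximation with Few Digits

The next proof is Friedgut's argument [8], with the tail bound supplied by Lemma 2.

**Lemma 3.** *There is a function $g$ of at most $2^{9D}$ digits such that $\|f-g\|_2^2\le65/D^2$.*

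*Proof.* Let $I_e=\mathbb E|\partial_ef|$. Lemma 1 gives $\sum_eI_e\le1$, so the set $E=\{e:I_e\ge2^{-9D}\}$ has at most $2^{9D}$ elements. Since $|\partial_ef|\le1$, hypercontractivity with exponent $3/2$ gives
$$\sum_{S\ni e,\ |S|\le D}\hat f(S)^2\le2^D\|\partial_ef\|_{3/2}^2\le2^DI_e^{4/3}.$$
The sum of these bounds over $e\notin E$ is at most $2^D2^{-3D}\le D^{-2}$. Let $g$ consist of the terms with $S\subseteq E$ and $\mathrm{wt}(S)\le D$, and apply Lemma 2. ∎

### 4.4 Approximation with Few Terms

For a real function $g$ of finitely many independent uniform signs, define
$$\mathcal N(g)=\Big\|\,|g|+\sum_e|\partial_eg|\,\Big\|_2 .$$

**Lemma 4.** *There is $\alpha\in[c/D,1/4]$ such that, with $1/r=1/2+\alpha$, every such $g$ satisfies*
$$\Big(\sum_{|S|\le D}|\hat g(S)|^r\Big)^{1/r}\le(2D)^C\,\mathcal N(g).$$

*Proof.* Define $k_0=1$ and $k_{t+1}=2k_t-\lfloor\sqrt{k_t}\rfloor+1$. Then $k_t\le2^t$, and
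$$k_{t+1}\ge2k_t\Big(1-\frac1{2\sqrt{k_t}}\Big)\ge\frac32k_t .$$
Hence $\sum_tk_t^{-1/2}$ converges, and so $k_t\ge c_12^t$ for an absolute $c_1>0$.

Split a set of size at most $k_{t+1}$ into two parts by independent fair coins. Both parts have size at most $k_t$ with probability at least an absolute constant $c_0>0$. Indeed, it suffices to consider size exactly $k_{t+1}$. The probability is then positive for each $t$, and has a positive limit by the central limit theorem.

Let $\alpha_t=2^{-t-2}$, $1/r_t=1/2+\alpha_t$ and $B_t=(2/c_0)^t$. We prove by induction that every $g$ satisfies
$$\Big(\sum_{|S|\le k_t}|\hat g(S)|^{r_t}\Big)^{1/r_t}\le B_t\,\mathcal N(g).\tag{11}$$
For $t=0$, this follows from $|\hat g(\emptyset)|\le\mathbb E|g|$ and $|\hat g(\{e\})|\le\mathbb E|\partial_eg|$.

Assume (11), and abbreviate $k=k_t$, $r=r_t$ and $r'=r_{t+1}$. Partition the variables into $U$ and $V$. Let $a_{S,T}=\hat g(S\cup T)$, for $S\subseteq U$ and $T\subseteq V$ of sizes at most $k$.

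Write $g_z$ for the restriction obtained by fixing the variables in $V$ to $z$. Then $\mathbb E_z\mathcal N(g_z)^2\le\mathcal N(g)^2$, and the function $z\mapsto\hat g_z(S)$ has coefficient $a_{S,T}$ at $T$. Moreover,
$$(r-1)^{-k/2}=\Big(\frac{1+2\alpha_t}{1-2\alpha_t}\Big)^{k/2}\le e^{5\alpha_tk/2}\le e^{5/8}<2 .$$
Hypercontractivity, the induction hypothesis and Jensen's inequality give
$$\sum_S\Big(\sum_Ta_{S,T}^2\Big)^{r/2}\le2^r\,\mathbb E_z\sum_S|\hat g_z(S)|^r\le\big(2B_t\mathcal N(g)\big)^r .$$
The same bound holds with $S$ and $T$ exchanged.

Since $1/r'=\frac12(1/r+1/2)$, two applications of Hölder's inequality, followed by Minkowski's inequality, give
$$\|a\|_{\ell^{r'}}^2\le\|a\|_{\ell^r_S(\ell^2_T)}\|a\|_{\ell^2_S(\ell^r_T)}\le\|a\|_{\ell^r_S(\ell^2_T)}\|a\|_{\ell^r_T(\ell^2_S)}\le\big(2B_t\mathcal N(g)\big)^2 .$$
Raise this to the power $r'/2$ and average over a uniformly random partition. Each set of size at most $k_{t+1}$ is counted with probability at least $c_0$. This proves (11) for $t+1$.

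Finally, choose the least $t$ with $k_t\ge D$. Then $2^t\le2D/c_1$, so $\alpha_t\ge c/D$ and $B_t\le(2D)^C$. ∎

**Lemma 5.** *There is a sum $g$ of at most*
$$\exp\Big(CD\log\big(2+\min\{d/D,\,D\}\big)\Big)$$
*terms of the Walsh series of $f$ such that $\|f-g\|_2^2\le65/D^2$.*

*Proof.* If $d/D\le D$, keep all terms of weight at most $D$ and apply Lemma 2.

Otherwise, let $f_D$ be the conditional expectation of $f$ given the digits of levels at most $D$. This operation commutes with $\partial_e$ for those digits and preserves all coefficients of weight at most $D$. Jensen's inequality and Lemma 1 give $\mathcal N(f_D)\le5$.

By Lemma 4, the coefficients of weight at most $D$ have $\ell^r$ norm at most $B=5(2D)^C$. Keep the $M$ largest in absolute value. Each remaining one is at most $BM^{-1/r}$ in absolute value, so their squares sum to at most
$$(BM^{-1/r})^{2-r}B^r=B^2M^{-2\alpha}.$$
For $M=\lceil(BD)^{1/\alpha}\rceil\le\exp(CD\log(2+D))$, this is at most $D^{-2}$. Lemma 2 bounds the terms of larger weight. ∎

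## 5 Conclusion and Future Work

For uniform features on the cube, blind regression remains possible in every latent dimension, at a logarithmic rate. The nearest neighbor algorithm loses a further logarithm in the worst case. We leave three questions open.

**The exact minimax rate:** When $q$ is much larger than $\log N$, our bounds differ by a factor of order at most $(\log\log N)^2$. The Proposition concerns only low-rank approximation, so another method might close this gap.

**User-item weights:** Theorem 3(b) does not cover weights that use the ratings in the target column. The worst-case rate of the user-item Gaussian kernel of [17] over all dimensions is not determined here.

**Other latent distributions:** Theorems 1(c) and 2 show that the order of a lower bound on $h$ does not decide whether consistency is possible. It would be useful to find a geometric quantity that does.

## Appendix: Some Classical Inequalities

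**Hypercontractivity** (Bonami; see [10]). If $g$ is a square-integrable function of independent uniform signs and $1<r\le2$, then
$$\sum_S(r-1)^{|S|}\hat g(S)^2\le\|g\|_r^2 .$$
The case of countably many signs follows from the finite case by conditional expectation.

**Grothendieck's inequality** (see [11]). For a real matrix $W$ and vectors $a_u,b_i$ of Euclidean norm at most one,
$$\Big|\sum_{u,i}W(u,i)\langle a_u,b_i\rangle\Big|\le2\|W\|_{\infty\to1}.$$

**Switching lemma** (Håstad; see [10]). Leave each variable of a DNF of width $w$ free independently with probability $\pi$, and fix the others uniformly at random. The restricted function is nonconstant with probability at most $5\pi w$.
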